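# Exact Expansion and Tail of the Stopping Time of β-EB-TCI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Dam showed that the top-two rule β-EB-TCI stops on Bernoulli bandits after at most $T^\star_\beta(\mu)L+O(\sqrt{L\log L})$ samples in expectation, where $L=\log(1/\delta)$, provided that the means are distinct or exploration is forced. We prove that the unmodified rule has expected stopping time $T^\star_\beta(\mu)(L+2\log L)+O(1)$ on every Bernoulli instance with a unique best arm, under any tie-breaking. When suboptimal means coincide, the tail of the stopping time has exact order $(\log t/t)^{\kappa}$ for an explicit $\kappa>1$, so the variance can be infinite. Our analysis covers all regular one-parameter exponential families and any weight $\gamma>0$ on the logarithmic penalty. With coinciding means, the expansion holds if $\gamma\kappa>1$, whereas the expectation is infinite for small $\delta$ if $\gamma\kappa<1$. The standard weight $\gamma=1$ is the smallest that works for all Bernoulli instances. It is too small for exponentially distributed rewards, for which a conjecture of Jourdan et al. therefore fails.

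## 1 Introduction

In fixed-confidence best-arm identification, a learner samples $K$ reward distributions until a stopping time $\tau_\delta$ and then names the one with the largest mean. It may err with probability at most $\delta$. Top-two rules sample a leader with probability $\beta$ and a challenger otherwise. Their benchmark is the characteristic time $T^\star_\beta(\mu)$.

The rule β-EB-TCI of Jourdan et al. [8] takes the empirical best arm as leader. Its challenger minimizes a generalized likelihood-ratio (GLR) statistic plus the logarithm of a pull count. For Bernoulli rewards, Nguyen and Dam [12] proved
$$\mathbb E[\tau_\delta]\le T^\star_\beta(\mu)\log(1/\delta)+O\Big(\sqrt{\log(1/\delta)\log\log(e/\delta)}\Big)$$
under an exploration condition. They verify the condition when a forced-exploration guard is added, or when the means are distinct and ties are broken as in [8]. They leave open the unmodified rule with equal suboptimal means, as well as other reward models. *How long does the unmodified rule take to stop, and when is its penalty strong enough?*

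For every Bernoulli instance with a unique best arm, and with the algorithm and threshold of [12], we show that
$$\mathbb E[\tau_\delta]=T^\star_\beta(\mu)\big(\log(1/\delta)+2\log\log(1/\delta)\big)+O(1).$$
No guard is needed. If some mean is repeated and $\lambda$ is the largest repeated value, then for small $\delta$ and $t\ge C\log(1/\delta)$ the unguarded rule satisfies
$$\mathbb P(\tau_\delta>t)\asymp\Big(\frac{\log t}{t}\Big)^{\kappa},\qquad \kappa=\sum_{i:\mu_i>\lambda}\frac{\log(1-\mu_i)}{\log(1-\lambda)}>1 .$$

**Contributions.**

1. **A two-sided expansion with bounded remainder.** In any regular exponential family, the expansion holds once all counts become linear after a time of finite mean. We also prove a central limit theorem with explicit variance (Theorem 5.1).
2. **Tails of the stopping time.** We bound that time by an explicit function of the rewards and prove a converse (Propositions 6.1 and 6.2). This gives the tail exponent in every family, and the exact order for Bernoulli, Poisson and exponential rewards (Theorem 6.3).
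3. **The critical penalty.** We locate the penalty weight at which the expected stopping time becomes infinite (Theorem 6.4 and Corollary 6.5).

Section 3 sets up the problem, Section 4 gives two tools, and Sections 5 and 6 state the results. The appendices contain the proofs.

## 2 Related Work

**Top-two methods.** These rules originate with Russo [14]. Their fixed-confidence analysis was developed in [13, 15, 8], from which we take two arguments: a pigeonhole count of under-sampled candidates, and the observation that an over-sampled arm is not chosen as challenger. Non-asymptotic bounds appear in [7, 12], and a variant attaining the unconstrained characteristic time appears in [2]. The logarithmic penalty was inspired by the IMED index [6].

Jourdan et al. [8] treat bounded rewards and sub-exponential one-parameter families with distinct means. They explain how two equal arms can trap the unpenalized rule, and conjecture that their other rules remain asymptotically β-optimal when means coincide.

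**Second-order analysis.** Splitting a statistic into a random walk and a slowly varying remainder is the method of nonlinear renewal theory [10]. Keener [9] and Lalley and Lorden [11] study second-order efficiency in sequential design with finitely many hypotheses, by controlling a vector of log-likelihood ratios. Our proof of Theorem 5.1 follows this tradition but uses none of its theorems. Deep and Agrawal [3] prove a stopping-time central limit theorem for testing a single mean.

**Tails.** Balagopalan et al. [1] construct algorithms with exponential stopping tails and list this property as unsettled for top-two rules. The sum of divergence ratios that defines our exponent $\kappa$ was found by Fan and Glynn [4] as a tail exponent in regret minimization. They also identified its cause, an unlucky start of the better arms, and showed that more exploration scales the exponent. We show that the same quantity governs a stopping time when suboptimal means coincide. Critical cases require estimates finer than the exponent, which we also give.

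## 3 Problem Setting and Algorithm

### 3.1 Problem Formulation

Let $(P_x)_{x\in\mathcal M}$ be a nondegenerate exponential family indexed by its mean, with densities $\exp\{\theta(x)y-\psi(\theta(x))\}$. We assume it is *regular*: the natural parameter space is open. Then $\mathcal M$ is an open interval. With $\psi^*$ the convex conjugate of $\psi$, put
$$d(p,x)=\psi^*(p)-\theta(x)p+\psi(\theta(x)).$$
This equals $\mathrm{KL}(P_p,P_x)$ for $p\in\mathcal M$, and it is almost surely finite when $p$ is an empirical mean.

The arms have means $\mu\in\mathcal M^K$, and arm 1 is the unique best arm. The successive rewards of arm $i$ are $Y_{i,1},Y_{i,2},\dots$, with running means $\bar Y_{i,n}$. After $t$ rounds, arm $i$ has count $N_{t,i}$ and empirical mean $\hat\mu_{t,i}=\bar Y_{i,N_{t,i}}$.

Throughout, $\delta\in(0,1/2]$ and $L=\log(1/\delta)$. The positive constants $c,C$ may change from line to line. They depend on the instance and the parameters of the algorithm, but not on $t$ or $\delta$. The symbol $\asymp$ means equality up to such constants.

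### 3.2 Evidence and Characteristic Time

The pairwise GLR statistic is
$$V_t(i,j)=\inf_{x\in\mathcal M}\{N_{t,i}d(\hat\mu_{t,i},x)+N_{t,j}d(\hat\mu_{t,j},x)\}.$$
Fix $\beta\in(0,1)$. For $j\ge2$, the function $F_j(\omega)=\min_x\{\beta d(\mu_1,x)+\omega d(\mu_j,x)\}$ is continuous, strictly increasing, and zero at zero. Hence there are unique $w_2,\dots,w_K>0$ with sum $1-\beta$ at which all the values $F_j(w_j)$ agree. The common value is $\Gamma=1/T^\star_\beta(\mu)$. Set $w_1=\beta$ and
$$x_j=\frac{\beta\mu_1+w_j\mu_j}{\beta+w_j},\qquad a_j=d(\mu_1,x_j),\qquad b_j=d(\mu_j,x_j).$$
Then $a_j,b_j>0$ and $\beta a_j+w_jb_j=\Gamma$.

### 3.3 The Algorithm

Fix a penalty weight $\gamma>0$. The rule of [8, 12] has $\gamma=1$. After one pull of each arm, round $t+1$ has the two *candidates*
$$B_{t+1}\in\arg\max_i\hat\mu_{t,i},\qquad J_{t+1}\in\arg\min_{j\ne B_{t+1}}\{V_t(B_{t+1},j)+\gamma\log N_{t,j}\}.$$
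Ties may be broken by any rule that uses the past and independent auxiliary randomness. Let $U_1,U_2,\dots$ be independent $\mathrm{Ber}(\beta)$ coins. The leader $B_{t+1}$ is pulled if $U_{t+1}=1$, and the challenger $J_{t+1}$ is pulled otherwise. The optional *guard* of [12] overrides this choice with a least-sampled arm whenever $\min_iN_{t,i}<\sqrt{t/K}$.

The algorithm recommends the leader at time
$$\tau_\delta=\inf\Big\{t\ge K:\min_{j\ne B_{t+1}}V_t(B_{t+1},j)>g(t,\delta)\Big\}.$$
We allow any threshold with $|g(t,\delta)-L-\alpha\log t|\le C$ for some $\alpha>0$, and define
$$t_\delta=T^\star_\beta(\mu)\,(L+\alpha\log L).$$

Two such thresholds are known to keep the probability of stopping with a wrong answer below $\delta$ under any sampling rule:

- For Bernoulli rewards, $L+2\log(1+t/2)+2+\log(K-1)$ [8, Lemma 2]. This is the threshold of [12], and it has $\alpha=2$.
- For any exponential family, $\log(C_{\alpha,K}t^\alpha/\delta)$ with $\alpha>1$ and a suitable constant $C_{\alpha,K}$ [5, Proposition 12].

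In the analysis, sampling continues after $\tau_\delta$ and does not depend on $\delta$. The σ-field $\mathcal F_t$ is generated by the first $t$ rounds, their coins, and the auxiliary randomness.

## 4 Linearized Evidence and Well-Sampled Candidates

Define the martingales
$$D_{t,0}=\sum_{u\le t}(U_u-\beta),\qquad D_{t,i}=\sum_{n\le N_{t,i}}(Y_{i,n}-\mu_i)\quad(1\le i\le K).$$
Let $\nu=(\sum_{j\ge2}1/b_j)^{-1}$ and $q_j=\nu/b_j$, so that $\sum_{j\ge2} q_j=1$. Put
$$\zeta_0=\sum_{j\ge2}q_ja_j-\nu,\qquad \zeta_1=\sum_{j\ge2}q_j(\theta(\mu_1)-\theta(x_j)),\qquad \zeta_j=q_j(\theta(\mu_j)-\theta(x_j))\quad(j\ge2),$$
and $M_t=\sum_{i=0}^K\zeta_iD_{t,i}$. With $\hat x_{t,j}$ the pooled empirical mean of arms 1 and $j$, let
$$R_{t,j}=N_{t,1}d(\hat\mu_{t,1},\mu_1)+N_{t,j}d(\hat\mu_{t,j},\mu_j)-(N_{t,1}+N_{t,j})\,d(\hat x_{t,j},x_j).$$

**Lemma 4.1 (Linearization).** If all empirical means at time $t$ lie in $\mathcal M$, then
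$$V_t(1,j)=a_jN_{t,1}+b_jN_{t,j}+\sum_{i\in\{1,j\}}(\theta(\mu_i)-\theta(x_j))D_{t,i}+R_{t,j},\tag{4.1}$$
$$\sum_{j\ge2}q_jV_t(1,j)=\Gamma t+M_t+\zeta_0(N_{t,1}-\beta t-D_{t,0})+\sum_{j\ge2}q_jR_{t,j}.\tag{4.2}$$

The weights $q_j$ make the drift in (4.2) the same whichever challenger is pulled. For the second tool, let $\varepsilon_0=\min\{\beta,1-\beta\}/(8K)$.

**Lemma 4.2 (Well-sampled candidates).** For each $h>0$ there is an event $\mathcal C_h$ whose conditional probability given all rewards is at least $1-Ke^{-h}$, and on which the following holds. For every integer $t\ge2(h+1)/\varepsilon_0$ there is $s\in[K,t)$ such that round $s+1$ is unguarded and both its candidates have count at least $\varepsilon_0t$ at time $s$.

Both lemmas are proved in Appendix B.

## 5 Exact Guarantees Under Linear Exploration

For a constant $c_0>0$, define the *linear exploration time*
$$S=\inf\{s\ge K:\ \min_iN_{t,i}\ge c_0t\text{ for all }t\ge s\}.$$
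Also set
$$\sigma^2=T^\star_\beta(\mu)^3\Big[\beta(1-\beta)\zeta_0^2+\sum_{i=1}^Kw_i\zeta_i^2\operatorname{Var}(Y_{i,1})\Big].$$

**Theorem 5.1 (Stopping time under linear exploration).** Suppose that $S<\infty$ almost surely for some $c_0>0$. With or without the guard, the following hold.

1. For $t\ge CL$, we have $\mathbb P(\tau_\delta>t)\le\mathbb P(S>ct)+Ce^{-ct}$.
2. If $\mathbb E[S]<\infty$, then $\sup_{\delta\le1/2}|\mathbb E[\tau_\delta]-t_\delta|<\infty$.
3. As $\delta\to0$, the ratio $(\tau_\delta-t_\delta)/\sqrt L$ converges in law to $\mathcal N(0,\sigma^2)$. Its absolute moment of order $r>0$ converges to that of the limit if $\mathbb E[S^r]<\infty$.

The main step, carried out in Appendix C, is to show that all $K-1$ statistics are within $O(1)$ of the threshold, in expectation, at the stopping time itself.

## 6 Reaching Linear Exploration

Call the instance *tied* if two arms have the same mean. In that case let $\lambda$ be the largest repeated mean, and let $\mathcal U=\{i:\mu_i>\lambda\}$, which contains arm 1. For $i\in\mathcal U$ define
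$$\Theta_i=\sup\big\{n\,e^{\,n\,d(\bar Y_{i,n},\lambda)/\gamma}:\ n\ge1,\ \bar Y_{i,n}<\lambda\big\},\qquad \Theta=\min_{i\in\mathcal U}\Theta_i,$$
with $\sup\emptyset=0$. The $\Theta_i$ are independent, and they are finite by the strong law of large numbers.

To interpret them, suppose that arms of mean $\lambda$ receive almost all pulls. The challenger's index is then about $\gamma\log t$, and $\Theta_i$ is the time at which this overtakes the largest index of an underestimated arm $i$.

**Proposition 6.1 (Time to linear exploration).** There is $c_0>0$ for which the following bounds hold.

- If the means are distinct, $\mathbb P(S>t)\le Ce^{-ct}$.
- If the instance is tied, $\mathbb P(S>t)\le\mathbb P(\Theta>ct)+Ce^{-t^{1/5}}$. With the guard, the first term can be omitted.

Thus the algorithm always terminates almost surely, and the central limit theorem always holds. With distinct means, the stopping time has an exponential tail. The next result is a converse for tied instances.

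**Proposition 6.2 (Trapping).** Consider the unguarded rule on a tied instance, and fix $y<\lambda$. There are positive constants $c,C_*,t_0,\delta_0$ such that, for $\delta\le\delta_0$, integers $t\ge t_0$, and integers $1\le n_i\le\sqrt t$,
$$\mathbb P(\tau_\delta>t)\ge c\prod_{i\in\mathcal U}\mathbb P\Big(\max_{n\le n_i}\bar Y_{i,n}\le y,\ \ n_i\,d(\bar Y_{i,n_i},\lambda)\ge\gamma\log\frac t{n_i}+C_*\Big).$$

Appendix D proves both propositions. Following [4], define
$$\kappa_i=\inf_{y\in\mathcal M,\ y<\lambda}\frac{d(y,\mu_i)}{d(y,\lambda)}\ge1,\qquad\kappa=\sum_{i\in\mathcal U}\kappa_i .$$
A *count family* is one supported on the nonnegative integers with positive mass at zero. The Bernoulli and Poisson families are examples.

**Theorem 6.3 (Tail of the stopping time).** Consider the unguarded rule on a tied instance. There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $t\ge CL$, the following hold.

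1. In every family, $\mathbb P(\tau_\delta>t)=t^{-\gamma\kappa+o(1)}$ as $t\to\infty$.
2. In a count family, $\kappa_i=\log P_{\mu_i}(\{0\})/\log P_\lambda(\{0\})>1$ and $\mathbb P(\tau_\delta>t)\asymp(\log t/t)^{\gamma\kappa}$.
3. For exponential distributions, $\kappa_i=1$ and $\mathbb P(\tau_\delta>t)\asymp t^{-\gamma\kappa}$.
4. For Gaussian distributions of known variance, $\kappa_i=1$ and $\mathbb P(\tau_\delta>t)\le Ct^{-\gamma\kappa}e^{-c\sqrt{\log t}}$.

In each case the upper bound also holds for $\mathbb P(S>t)$ when $t$ is large.

**Theorem 6.4 (Expected stopping time).** The expansion
$$\sup_{\delta\le1/2}\Big|\mathbb E[\tau_\delta]-T^\star_\beta(\mu)\big(\log(1/\delta)+\alpha\log\log(1/\delta)\big)\Big|<\infty\tag{6.1}$$
holds if the means are distinct or the guard is used. For the unguarded rule on a tied instance:

- If $\gamma\kappa>1$, then (6.1) holds.
- If $\gamma\kappa<1$, then $\mathbb E[\tau_\delta]=\infty$ for all $\delta\le\delta_0$.
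- If $\gamma\kappa=1$, then (6.1) holds for Gaussian rewards. For count families and exponential rewards, $\mathbb E[\tau_\delta]=\infty$ for all $\delta\le\delta_0$.

**Corollary 6.5 (The standard penalty is critical).** Consider the unguarded rule with arbitrary tie-breaking.

1. For $\gamma=1$, (6.1) holds on every Bernoulli, Poisson or Gaussian instance with a unique best arm.
2. For each $\gamma<1$ and $K\ge3$, some Bernoulli instance has $\mathbb E[\tau_\delta]=\infty$ for all small $\delta$.
3. For $\gamma=1$ and exponential rewards, $\mathbb E[\tau_\delta]=\infty$ for all small $\delta$ whenever the second-largest mean is repeated.
4. For $\gamma>1$, (6.1) holds in every regular family, on every instance with a unique best arm.

Appendix E proves these three results. Part 3 of the corollary disproves the conjecture of [8] for β-EB-TCI in the exponential-family setting, already at $\mu=(2,1,1)$.

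**Comparison with [12].** For Bernoulli rewards and $\gamma=1$ we have $\mathbb E[S]<\infty$ on every instance, so the finite-mean exploration condition of [12] always holds. Their experimental predictor $\min\{t\ge K:\Gamma t>g(t,\delta)\}$ equals $t_\delta+O(1)$, so by (6.1) its error is bounded in $\delta$. Their test instance $(0.60,0.56,0.56,0.56)$ has $\kappa=\log0.40/\log0.44\approx1.12$. On it, the unguarded stopping time has infinite variance for small $\delta$.

## 7 Conclusion

We determined the expected stopping time of unmodified Bernoulli β-EB-TCI up to an additive constant, and its tail on tied instances up to a constant factor. In general families, the product $\gamma\kappa$ separates a bounded remainder from an infinite mean.

These results describe this algorithm with its threshold. They are not lower bounds for other algorithms, and the constants are not optimized. The case $\gamma\kappa=1$ outside the families named above, nonparametric bounded rewards, and adaptive $\beta$ are not treated.

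## Appendix A Standard Ingredients

**Divergences.** The function $d(p,x)$ increases when either argument moves away from the other. It is convex and continuous in $p$ on the interval where it is finite. For $z\in\mathcal M$, we have $d(z,x)\to\infty$ as $x\downarrow\inf\mathcal M$. This follows from strict convexity in $\theta$ if $\theta(x)\to-\infty$, and from $\psi\to\infty$ at a finite end of the open parameter space otherwise.

The definition of $d$ gives
$$d(p,x)=d(p,x')+d(x',x)+(p-x')(\theta(x')-\theta(x)).\tag{A.1}$$
Let $\mathcal I\subset\mathcal M$ be a compact interval and let $x,x',x''\in\mathcal I$. Convexity gives $|p|\le C(1+d(p,x''))$. Hence
$$|d(p,x)-d(p,x')|\le C|x-x'|(1+d(p,x'')),\qquad d(p,x)\le C(1+d(p,x'')).\tag{A.2}$$
Moreover, $d(p,x)\ge c\min\{1,(p-x)^2\}$ for all $p$, and $d(p,x)\le C(p-x)^2$ for $p\in\mathcal I$.

If $x\in\mathcal M$ and $\hat\mu_{t,i}\le x\le\hat\mu_{t,\ell}$, then splitting the infimum at $x$ gives
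$$V_t(\ell,i)\ge\min\{N_{t,\ell}\,d(\hat\mu_{t,\ell},x),\ N_{t,i}\,d(\hat\mu_{t,i},x)\}.\tag{A.3}$$

**Deviations.** The Chernoff bound and its maximal form state that, for $p\le\mu_i$,
$$\mathbb P(\bar Y_{i,n}\le p)\le e^{-nd(p,\mu_i)},\qquad\mathbb P(\exists m\ge n:\ n\,d(\bar Y_{i,m},\mu_i)\ge u)\le2e^{-u}.\tag{A.4}$$
By Cramér's theorem, the first bound is exact up to a factor $e^{o(n)}$ for fixed $p\in\mathcal M$.

The increments of each $D_{t,i}$ have conditional moment generating function at most $e^{C\eta^2}$ at all $|\eta|\le c$. By the maximal inequality, for each $\varepsilon>0$ there is $c_\varepsilon>0$ with
$$\mathbb P\Big(\max_{0\le i\le K}\max_{u\le m}|D_{s+u,i}-D_{s,i}|>\varepsilon m\ \Big|\ \mathcal F_s\Big)\le Ce^{-c_\varepsilon m}.\tag{A.5}$$
Let $X_t=\max_{0\le i\le K}\max_{u\le t}|D_{u,i}|$. The Burkholder inequality gives $\mathbb E[X_t^r]\le C_rt^{r/2}$ for all $r>0$. By (A.5), the time $\Xi(\varepsilon)=1+\sup\{t:X_t>\varepsilon t\}$ has an exponential tail.

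## Appendix B Proofs for Section 4

**Proof of Lemma 4.1.** Expand $N_{t,1}d(\hat\mu_{t,1},x)+N_{t,j}d(\hat\mu_{t,j},x)$ by (A.1) with $x'=\hat x_{t,j}$. The cross terms cancel, so this sum equals $V_t(1,j)+(N_{t,1}+N_{t,j})d(\hat x_{t,j},x)$. Now take $x=x_j$ and expand its two terms instead with $x'=\mu_1$ and $x'=\mu_j$. Comparing the two expansions gives (4.1).

For (4.2), average (4.1) with weights $q_j$. Use $q_jb_j=\nu$ and $\beta\sum_jq_ja_j+(1-\beta)\nu=\sum_jq_j(\beta a_j+w_jb_j)=\Gamma$. ∎

**Proof of Lemma 4.2.** Put $p=\min\{\beta,1-\beta\}$. Let $E_{s,i}$ count the unguarded rounds among $K+1,\dots,s$ in which $i$ is a candidate. Condition on all rewards. A candidate in an unguarded round is pulled with probability at least $p$, and $1-p(1-e^{-1})\le e^{-p/2}$. Hence $\exp(pE_{s,i}/2-N_{s,i})$ is a supermartingale. By Ville's inequality, the event
$$\mathcal C_h=\{E_{s,i}\le2(N_{s,i}+h)/p\text{ for all }s,i\}$$
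has conditional probability at least $1-Ke^{-h}$.

On $\mathcal C_h$, each arm is a candidate in an unguarded round with count below $\varepsilon_0t$ at most $2(\varepsilon_0t+h)/p+1$ times. Each guarded round up to time $t$ pulls an arm of count below $\sqrt{t/K}$, so there are at most $\sqrt{Kt}$ such rounds. Together with initialization, this accounts for at most
$$t/4+2Kh/p+2K+\sqrt{Kt}\le5t/8$$
of the first $t$ rounds when $t\ge16K(h+1)/p$. Any remaining round has the required property. ∎

## Appendix C Proof of Theorem 5.1

We control the counts, then the evolution over short blocks, and then the statistics at the stopping time. Write $V_{t,j}=V_t(1,j)$ and $Z_t=\min_{j\ge2}V_{t,j}$.

### C.1 Counts and Remainders

Let $S_1=\max\{S,\lceil1/(Kc_0^2)\rceil,\Xi(\eta)\}$. For $t\ge S_1$, the guard is inactive and $|\hat\mu_{t,i}-\mu_i|\le\eta/c_0$. Fix $\eta$ so small that at these times arm 1 is the only empirical best arm and all empirical means lie in a fixed compact interval $\mathcal I\subset\mathcal M$ containing the true means.

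For $t\ge S_1$, all counts lie in $[c_0t,t]$, so
$$V_{t,J_{t+1}}\le Z_t+C_1,\qquad C_1=\gamma\log(1/c_0).\tag{C.1}$$
Also, $N_{t,1}-\beta t-D_{t,0}$ is constant for $t\ge S_1$, and its absolute value is at most $S_1$. Put $e_t=S_1+X_t$, which is nondecreasing in $t$.

**Lemma C.1.** For $t\ge S_1$, every arm $i$ and every $j\ge2$,
$$|N_{t,i}-w_it|+|V_{t,j}-\Gamma t|+t|\hat\mu_{t,i}-\mu_i|+t|\hat x_{t,j}-x_j|\le Ce_t,$$
and $|R_{t,j}|\le C(S_1+X_t^2/t)$.

*Proof.* We have $|N_{t,1}-\beta t|\le e_t$ and $|\hat\mu_{t,i}-\mu_i|\le X_t/(c_0t)$. Since $d$ is Lipschitz on $\mathcal I^2$, it follows that
$$|V_{t,j}-tF_j(N_{t,j}/t)|\le Ce_t.$$
The derivative $F_j'(\omega)=d(\mu_j,(\beta\mu_1+\omega\mu_j)/(\beta+\omega))$ lies in $[c,C]$ for $\omega\in[0,1]$.

Some $k\ge2$ has $N_{t,k}\le w_kt+e_t$, so $Z_t\le\Gamma t+Ce_t$. If $j=J_{t+1}$, then (C.1) and the lower bound on $F_j'$ give $N_{t,j}\le w_jt+Ce_t$. For any $j\ge2$, apply this just before its last pull up to time $t$. If it has no pull after time $S_1$, use $N_{t,j}\le S_1$ instead. Thus $N_{t,j}\le w_jt+Ce_t$ for all $j$.

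The counts sum to $t$, so the matching lower bounds follow. The bounds on $V_{t,j}$ and $\hat x_{t,j}$ are then immediate. Finally, $|R_{t,j}|\le Ce_t^2/t$ and $S_1\le t$. ∎

### C.2 Evolution Over a Block

For $\varepsilon\in(0,1)$, let $S_2=\max\{\lceil2S_1/\varepsilon\rceil,\Xi(\varepsilon/2)\}$, so that $e_t\le\varepsilon t$ for $t\ge S_2$. For an integer $m_0\ge1$, let $G_s$ be the least integer $G\ge m_0$ such that
$$\max_{0\le i\le K}\max_{u\le m}|D_{s+u,i}-D_{s,i}|\le\varepsilon m\qquad\text{for all }m\ge G.$$

**Lemma C.2.** One can fix $\varepsilon$ and $m_0$ so that, for all $s\ge S_2$ and $j\ge2$:

- **(a)** $|V_{s+u,j}-V_{s,j}|\le CG_s$ for $0\le u\le G_s$.
- **(b)** $Z_s\ge\Gamma s/2$, and $Z_{s+m}\ge Z_s+cm$ for all $m\ge G_s$.
- **(c)** If $j$ is pulled in round $s+1$, it is pulled again by round $s+G_s$.

*Proof.* Let $m\ge G_s$ and $0\le u\le m$, and write $n_j(u)=N_{s+u,j}-N_{s,j}$.

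Each of the three terms of $R_{t,j}$ has the form $\pm n\,d(x+v/n,x)$ with $x\in\{\mu_1,\mu_j,x_j\}$. Writing $p=x+v/n$, the partial derivatives of $n\,d(x+v/n,x)$ in $v$ and $n$ are
$$\theta(p)-\theta(x)\qquad\text{and}\qquad d(p,x)-(p-x)(\theta(p)-\theta(x)).$$
Both are $O(\varepsilon)$ on the convex set $\{n>0,\ |v|\le C\varepsilon n,\ p\in\mathcal I\}$. By Lemma C.1, this set contains the values of $(n,v)$ at times $s$ and $s+u$. These values differ by $O(m)$, so $|R_{s+u,j}-R_{s,j}|\le C\varepsilon m$. Now (4.1) gives
$$|V_{s+u,j}-V_{s,j}-\beta a_ju-b_jn_j(u)|\le C_2\varepsilon m,\tag{C.2}$$
where $C_2$ does not depend on $\varepsilon$ or $m_0$. This proves (a). With Lemma C.1 and $a_j>0$, it proves (b) for small $\varepsilon$.

For (c), take $m=G_s$ and suppose that $n_j(m)=1$. Let $w_*=\min_{k\ge2}w_k$, and require $\varepsilon\le w_*/4$ and $m_0\ge4/w_*$. Since $\sum_{k\ge2}n_k(m)\ge(1-\beta-\varepsilon)m$,
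$$\sum_{k\ge2,\ k\ne j}(n_k(m)-w_km)\ge w_jm-1-\varepsilon m\ge w_*m/2 .$$
For $K=2$ this is already a contradiction. Otherwise some $k\ne j$ contributes at least $w_*m/(2K)$. Let $s+u+1\le s+m$ be the last round of the block in which $k$ is pulled. Then $n_k(u)-w_ku\ge w_*m/(2K)-1$.

Use (C.2), the identities $\beta a_k+w_kb_k=\beta a_j+w_jb_j=\Gamma$, and (C.1) at time $s$. They give
$$V_{s+u,k}\ge Z_s+\Gamma u+b_k\Big(\frac{w_*m}{2K}-1\Big)-C_2\varepsilon m,$$
$$V_{s+u,j}\le Z_s+C_1+\Gamma u+b_j+C_2\varepsilon m .$$
For small $\varepsilon$ and large $m_0$, we get $V_{s+u,k}>V_{s+u,j}+C_1$. This contradicts (C.1) at time $s+u$. ∎

With $\varepsilon$ and $m_0$ now fixed, (A.5) gives
$$\mathbb P(G_s\ge m\mid\mathcal F_s)\le Ce^{-cm},\qquad\mathbb P(S_2>t)\le\mathbb P(S>ct)+Ce^{-ct}.\tag{C.3}$$

### C.3 The Statistics at the Stopping Time

Write $\tau=\tau_\delta$. Take $T_2=\lceil AL\rceil$ with the constant $A$ so large that $\Gamma t/2>g(t,\delta)$ for all $t\ge T_2$ and all $\delta$. Lemma C.2(b) gives
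$$\tau\le\max\{S_2,T_2\}.\tag{C.4}$$
With (C.3), this proves part 1 of the theorem. It also proves part 2 for bounded $L$, so we assume from now on that $L$ is large.

Next we exclude early stopping. Suppose that $n\,d(\bar Y_{i,n},\mu_i)\le T_1$ for all $i$ and all $n\le T_1$. Evaluating at $x=\mu_1$ and using (A.2), every pairwise statistic up to time $T_1$ is at most $CT_1$. Choose $T_1=\lfloor cL\rfloor<T_2$ with $c$ so small that this is below $L/2$, and hence below the threshold. By (A.4),
$$\mathbb P(\tau\le T_1)\le2KT_1e^{-T_1}.\tag{C.5}$$

Let $T_0=\lfloor c_0T_1/2\rfloor$. Since $T_0\asymp T_2\asymp L$, we have $|g(t,\delta)-\Gamma t_\delta|\le C$ for $t\in[T_0,T_2]$.

Work on the event $\mathcal E=\{S_2\le T_0,\ \tau>T_1\}$, on which $\tau\le T_2$. Fix $j\ge2$, and let $s+1\le\tau$ be the last round up to $\tau$ in which $j$ is pulled. Since $N_{\tau,j}\ge c_0T_1>T_0$, we have $s\ge T_0$. Lemma C.2(c) gives $\tau<s+G_s$. The rule stops at $\tau$ and not at $s$, so Lemma C.2(a) and (C.1) yield
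$$\Gamma t_\delta-C\le V_{\tau,j}\le Z_s+CG_s,\qquad Z_s\le\Gamma t_\delta+C.$$
Thus, for some constant $C_3$, both $|V_{\tau,j}-\Gamma t_\delta|$ and $|Z_s-\Gamma t_\delta|$ are at most $C_3G_s$.

On the whole probability space, define
$$G^*=\max\{G_s:\ T_0\le s\le T_2,\ |Z_s-\Gamma t_\delta|\le C_3G_s\},$$
with $\max\emptyset=0$. We have shown that $\max_j|V_{\tau,j}-\Gamma t_\delta|\le C_3G^*$ on $\mathcal E$.

**Lemma C.3.** If $\mathbb E[S]<\infty$, then $\mathbb E[G^*]$ is bounded uniformly in $\delta$.

*Proof.* Let $H_m$ be the number of times $s\in[T_0,T_2]$ with $|Z_s-\Gamma t_\delta|\le C_3m$. Let $\varrho$ be the first such time, or $\infty$ if there is none. It is a stopping time, so $\mathbb E[G_\varrho;\varrho<\infty]\le C$ by (C.3). If $S_2\le T_0$ and $\varrho<\infty$, Lemma C.2(b) gives $H_m\le G_\varrho+Cm$. Therefore, by Markov's inequality,
$$\mathbb E[H_m]\le Cm+(T_2+1)\mathbb P(S_2>T_0)\le C(m+\mathbb E[S_2]).$$
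Since $Z_s$ is $\mathcal F_s$-measurable, (C.3) also gives, for $m\ge1$,
$$\mathbb P(G^*=m)\le\sum_{s=T_0}^{T_2}\mathbb P(|Z_s-\Gamma t_\delta|\le C_3m,\ G_s\ge m)\le Ce^{-cm}\,\mathbb E[H_m].$$
Multiply by $m$ and sum. ∎

### C.4 Expansion and Limit Law

Let $\hat\tau=\min\{\tau,T_2\}$. We claim that, almost surely,
$$|\Gamma(\tau-t_\delta)+M_{\hat\tau}|\le C\Delta,\qquad\Delta=G^*+S_2+X_{T_2}^2/L+L\,\mathbf 1\{\tau\le T_1\}.\tag{C.6}$$
On $\mathcal E$, this follows from (4.2) at time $\tau$, Lemma C.1, and the bound on $|V_{\tau,j}-\Gamma t_\delta|$. Off $\mathcal E$, (C.4) bounds the left side by
$$C(S_2+L+X_{T_2})\le C(S_2+L+X_{T_2}^2/L).$$
There, either $\tau\le T_1$, or $S_2>T_0$ and hence $L\le CS_2$. This proves (C.6).

*Part 2.* Optional stopping gives $\mathbb E[M_{\hat\tau}]=0$. The mean of $\Delta$ is bounded, by Lemma C.3, (C.3), (C.5) and $\mathbb E[X_{T_2}^2]\le CL$. Take expectations in (C.6).

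*Part 3.* By (C.3), the variable $G^*\le\max_{s\le T_2}G_s$ has $r$-th moment $O(\log^rL)$ for every $r>0$. Hence $\Delta/\sqrt L\to0$ in probability. The convergence also holds in $r$-th mean if $\mathbb E[S^r]<\infty$. All moments of $|M_{\hat\tau}|/\sqrt L\le CX_{T_2}/\sqrt L$ are bounded.

It follows that $\hat\tau/t_\delta\to1$ in probability, and Lemma C.1 then gives $N_{\hat\tau,i}/t_\delta\to w_i$ in probability. By Kolmogorov's maximal inequality, as in Anscombe's theorem,
$$M_{\hat\tau}=\zeta_0\sum_{u\le t_\delta}(U_u-\beta)+\sum_{i=1}^K\zeta_i\sum_{n\le w_it_\delta}(Y_{i,n}-\mu_i)+o_{\mathbb P}(\sqrt L).$$
These sums are independent, so $M_{\hat\tau}/(\Gamma\sqrt L)$ converges in law to $\mathcal N(0,\sigma^2)$. Now (C.6) gives the limit law, and the moment bounds give uniform integrability. ∎

## Appendix D Exploration and Trapping

### D.1 Proof of Proposition 6.1

We examine one round with two well-sampled candidates. Let $h=\eta t$ if the means are distinct, where $\eta>0$ is a small constant, and let $h=t^{1/4}$ otherwise. Define
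$$\mathcal G_t=\mathcal C_h\cap\{n\,d(\bar Y_{i,n},\mu_i)\le h\text{ for all }i\text{ and }n\le t\}.$$
By (A.4), $\mathbb P(\mathcal G_t^c)\le K(1+2t)e^{-h}$.

Work on $\mathcal G_t$ with $t$ large, so that $h\le\eta t$. Take $s$ from Lemma 4.2, with leader $\ell$ and challenger $j$. Their empirical means are within $C\sqrt{h/t}$ of their true means. For any $i\ne\ell$, write $n=N_{s,i}$. The choice of challenger gives
$$V_s(\ell,j)+\gamma\log(\varepsilon_0t)\le V_s(\ell,i)+\gamma\log n\le n\,d(\bar Y_{i,n},\hat\mu_{s,\ell})+\gamma\log n.\tag{D.1}$$

*Case $\mu_\ell\ne\mu_j$.* For small $\eta$, (A.3) at the midpoint of these two means gives $V_s(\ell,j)\ge ct$. Then (D.1) and (A.2) give
$$ct\le C(n+\eta t)+\gamma\log(1/\varepsilon_0),$$
with $c,C$ independent of $\eta$. For small $\eta$ and large $t$, we conclude that $\min_iN_{t,i}\ge c_0t$ for a constant $c_0>0$.

*Case $\mu_\ell=\mu_j$.* Now $h=t^{1/4}$ and $\hat\mu_{s,\ell}\le\lambda_t:=\lambda+Ct^{-3/8}$. Let $i\in\mathcal U$. Since $\bar Y_{i,n}\le\hat\mu_{s,\ell}\le\lambda_t$, we have $d(\bar Y_{i,n},\mu_i)\ge c$, and so $n\le Ch$. With the guard this is impossible, because round $s+1$ is unguarded and $s\ge\varepsilon_0t$.

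Without the guard, (A.2) gives
$$n\,d(\bar Y_{i,n},\hat\mu_{s,\ell})\le n\,d(\bar Y_{i,n},\lambda_t)\le n\,d(\bar Y_{i,n},\lambda)+Ct^{-3/8}(n+h).$$
The last term is at most 1 for large $t$. Hence (D.1) implies
$$n\,d(\bar Y_{i,n},\lambda)+\gamma\log n\ge\gamma\log(\varepsilon_0t)-1.$$
If $\bar Y_{i,n}\in[\lambda,\lambda_t]$, the left side is at most $1+\gamma\log(Ct^{1/4})$, which is too small. So $\bar Y_{i,n}<\lambda$, and $\Theta_i\ge e^{-1/\gamma}\varepsilon_0t$. This holds for every $i\in\mathcal U$, so $\Theta>ct$.

Thus, for large $t$, we have $S\le t$ on $\bigcap_{t'\ge t}\mathcal G_{t'}$, unless the instance is tied, the rule is unguarded, and $\Theta>ct$. Summing $\mathbb P(\mathcal G_{t'}^c)$ over $t'\ge t$ completes the proof. ∎

### D.2 Proof of Proposition 6.2

We show that, with conditional probability bounded below, no arm $i\in\mathcal U$ receives more than $n_i$ pulls by time $t$. Let $\mathcal T=\{k:\mu_k=\lambda\}$. Increasing $y$ only strengthens the claim, so assume that $y\in\mathcal M$ exceeds every mean smaller than $\lambda$. Fix $z\in(y,\lambda)$ and $\rho=\min\{\gamma/8,\alpha/2\}$.

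**Step 1: The event.** Let $\mathcal A$ be the event that all running means of the arms in $\mathcal T$ are at least $z$, and all running means of the arms with mean below $\lambda$ are at most $y$. A random walk with positive drift stays nonnegative with positive probability, so $\mathbb P(\mathcal A)>0$.

Let $\mathcal B$ be the event that
$$n\,d(\bar Y_{k,n},\lambda)\le h+\rho\log\min\{n,t/n\}\qquad\text{for all }k\in\mathcal T,\ n\le t.$$
Applying (A.4) on dyadic ranges of $n$ gives, uniformly in $t$,
$$\mathbb P(\mathcal B^c)\le2Ke^{-h/2}\sum_{m\ge0:\,2^m\le t}\min\{2^m,t2^{-m-1}\}^{-\rho/2}\le Ce^{-h/2}.$$
Fix a constant $h$ with $\mathbb P(\mathcal B^c)\le\mathbb P(\mathcal A)/2$ and $Ke^{-h}\le1/2$.

Intersect $\mathcal A\cap\mathcal B\cap\mathcal C_h$ with the events in the statement. By independence of the arms and Lemma 4.2, this intersection has probability at least $\mathbb P(\mathcal A)/4$ times the stated product. We work on it from now on.

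For $\ell,k\in\mathcal T$ and $s\le t$, evaluating the statistic at $x=\lambda$ gives
$$V_s(\ell,k)\le2h+\rho\min\Big\{2\log s,\ \log\frac t{N_{s,\ell}}+\log\frac t{N_{s,k}}\Big\}.\tag{D.2}$$

Let $s^*$ be the first time $s\ge K$ at which $J_{s+1}$ is an arm $i\in\mathcal U$ with $N_{s,i}=n_i$. By induction, for $s\le s^*$ every $i\in\mathcal U$ has $N_{s,i}\le n_i$ and empirical mean at most $y$, and so the leader belongs to $\mathcal T$.

**Step 2: Counts in $\mathcal T$.** We claim that
$$N_{s,k}\ge c\max\{\sqrt s,\ s^2/t\}\qquad\text{for }k\in\mathcal T,\ K\le s\le\min\{s^*,t\}.\tag{D.3}$$
For $s<2(h+1)/\varepsilon_0$, this holds by the choice of $c$. Otherwise Lemma 4.2 gives a time $u<s$ at which the leader $\ell\in\mathcal T$ and the challenger both have count at least $\varepsilon_0s$. This settles $k=\ell$.

For $k\ne\ell$, write $n=N_{u,k}$. The choice of challenger and (D.2) give
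$$\gamma\log\frac{\varepsilon_0s}n\le V_u(\ell,k)\le2h+\rho\min\Big\{2\log s,\ \log\frac t{\varepsilon_0s}+\log\frac tn\Big\}.$$
The first entry of the minimum yields $n\ge c\sqrt s$. The second yields
$$\log\frac tn\le C+\frac{\gamma+\rho}{\gamma-\rho}\log\frac ts\le C+2\log\frac ts .$$
This proves (D.3).

**Step 3: No escape by time $t$.** Suppose that $s=s^*\le t$. Let $\ell$ be the leader and $i$ the challenger, and pick $k\in\mathcal T\setminus\{\ell\}$. By (D.2) and (D.3),
$$V_s(\ell,k)\le C_4+\rho\min\{2\log s,\ 4\log(t/s)\}$$
for a constant $C_4>0$ that does not depend on $C_*$. Comparing the indices of $i$ and $k$, and using $4\rho\le\gamma$, we obtain
$$V_s(\ell,i)+\gamma\log n_i\le C_4+\gamma\min\{2\log s,\ \log t\}.\tag{D.4}$$
Set $C_*=C_4+1$. Write $N=N_{s,\ell}$ and $p=\bar Y_{i,n_i}\le y$. Since $n_i\le\sqrt t$, we have $n_id(p,\lambda)\ge(\gamma/2)\log t$. We apply (A.3) at three points.

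First, $s$ exceeds any given constant $s_1$ once $t$ is large. Indeed, choose $x\in\mathcal M$ with $x<z$ and $d(z,x)>C_4+2\gamma\log s_1$. If $s\le s_1$, then $n_i\le s_1$ and $d(p,\lambda)\ge\gamma\log t/(2s_1)$. For large $t$, this forces $p<x$ and, by (A.2), $d(p,x)>C_4+2\gamma\log s_1$. Then (A.3) contradicts (D.4).

Second, take $x=(y+z)/2$. Since $d(p,x)\ge d(y,x)>0$, (A.2) gives $d(p,x)\ge c\,d(p,\lambda)$. Hence (A.3), (D.3) and (D.4) imply
$$c\min\{\sqrt s,\ \log t\}\le C_4+2\gamma\log s.$$
As $s$ is large, this forces $\log s\ge c\log t$. By (D.3), $N\ge t^{c}$ for some $c>0$ and all large $t$.

Third, take $x=\lambda-N^{-1/3}$. On $\mathcal B$ we have $|\hat\mu_{s,\ell}-\lambda|\le C\sqrt{\log t/N}=o(N^{-1/3})$. So for large $t$ we have $p\le x\le\hat\mu_{s,\ell}$ and
$$N\,d(\hat\mu_{s,\ell},x)\ge cN^{1/3}>C_4+\gamma\log t.$$
Using (A.2) and $d(p,\lambda)\ge d(y,\lambda)>0$, we also have
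$$n_id(p,x)\ge(1-CN^{-1/3})\Big(\gamma\log\frac t{n_i}+C_4+1\Big)>\gamma\log\frac t{n_i}+C_4 .$$
Now (A.3) contradicts (D.4). Therefore $s^*>t$ for $t\ge t_0$.

**Step 4: No stopping.** At every time $s\in[K,t]$, the leader $\ell$ belongs to $\mathcal T$. For another arm $k\in\mathcal T$, (D.2) gives $V_s(\ell,k)\le2h+\alpha\log s$. This is at most $g(s,\delta)$ once $\delta\le\delta_0$. Hence $\tau_\delta>t$. ∎

## Appendix E Tail Orders and the Critical Penalty

### E.1 Proof of Theorem 6.3

By Theorem 5.1(1), Proposition 6.1 and independence, the upper bounds reduce to bounds on $\mathbb P(\Theta_i>t)$ for each $i\in\mathcal U$. Put $u=\gamma\log t$, with $t$ large. The event $\Theta_i>t$ requires, for some $n$,
$$\bar Y_{i,n}<\lambda\qquad\text{and}\qquad n\,d(\bar Y_{i,n},\lambda)\ge u-\gamma\log n.\tag{E.1}$$
The lower bounds come from Proposition 6.2.

*Part 1.* On (E.1) we have $n\,d(\bar Y_{i,n},\mu_i)\ge\kappa_i(u-\gamma\log n)$. Using (A.4) and splitting the sum at $n=Cu$,
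$$\mathbb P(\Theta_i>t)\le\sum_n\min\{2n^{\gamma\kappa_i}e^{-\kappa_iu},\ e^{-nd(\lambda,\mu_i)}\}\le Cu^{\gamma\kappa_i+1}e^{-\kappa_iu}.$$

For the lower bound, the ratio defining $\kappa_i$ tends to infinity near $\lambda$. So there is one $y<\lambda$ such that every infimum can be restricted to points $y_i\le y$. Apply Proposition 6.2 with this $y$, which fixes $\delta_0$. Given $y_i\in\mathcal M$ with $y_i\le y$, take $n_i=\lceil(u+C_*)/d(y_i,\lambda)\rceil$.

If $\bar Y_{i,n_i}\le y_i$, then some cyclic shift of the first $n_i$ rewards has all running means at most $y_i$. One such shift starts just after a maximum of the partial sums of $Y_{i,n}-y_i$. By exchangeability and Cramér's theorem,
$$\mathbb P\Big(\max_{n\le n_i}\bar Y_{i,n}\le y_i\Big)\ge\frac{\mathbb P(\bar Y_{i,n_i}\le y_i)}{n_i}=t^{-\gamma\,d(y_i,\mu_i)/d(y_i,\lambda)+o(1)}.$$
This event is contained in the one in Proposition 6.2. Optimize over the $y_i$.

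*Part 2.* Here $d(0,x)=-\log P_x(\{0\})$. Let $r=d(0,\mu_i)/d(0,\lambda)>1$. The function $d(\cdot,\mu_i)-r\,d(\cdot,\lambda)$ equals $(1-r)\psi^*$ plus an affine function, so it is concave. It vanishes at 0 and is positive at $\lambda$. Hence
$$d(p,\mu_i)\ge r\,d(p,\lambda)+cp\qquad(0\le p\le\lambda).\tag{E.2}$$
Together with continuity at $p=0$, this shows that $\kappa_i=r$.

For each integer $k\ge0$, let $m_k$ be the least integer $n>k/\lambda$ with $n\,d(k/n,\lambda)\ge u-\gamma\log n$. Then $m_k\le C(1+k+u)$, because $d(k/n,\lambda)\ge d(\lambda/2,\lambda)$ for $n\ge2k/\lambda$.

If (E.1) holds with $n\bar Y_{i,n}=k$, then $n\ge m_k$. Rewards are nonnegative, so $\bar Y_{i,m_k}\le k/m_k$. By (A.4) and (E.2),
$$\mathbb P(\Theta_i>t)\le\sum_{k\ge0}m_k^{\gamma\kappa_i}e^{-\kappa_iu-ck}\le Cu^{\gamma\kappa_i}e^{-\kappa_iu}\le C\Big(\frac{\log t}t\Big)^{\gamma\kappa_i}.$$

For the lower bound, take $y=\lambda/2$ and
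$$n_i=\Big\lceil\frac{\gamma\log(t/\log t)+C'}{d(0,\lambda)}\Big\rceil.$$
Then $n_i\ge c\log t$, with $c$ independent of $C'\ge0$. So for a large constant $C'$, the event in Proposition 6.2 holds whenever the first $n_i$ rewards of arm $i$ are zero. This has probability $e^{-\kappa_in_id(0,\lambda)}\ge c(\log t/t)^{\gamma\kappa_i}$.

*Parts 3 and 4.* In both families the ratio defining $\kappa_i$ tends to 1 at the left end of $\mathcal M$, so $\kappa_i=1$. For $p<\lambda$, (A.1) reads
$$d(p,\mu_i)=d(p,\lambda)+d(\lambda,\mu_i)+(\lambda-p)(\theta(\mu_i)-\theta(\lambda)).$$
The last term is nonnegative. Thus (E.1) and (A.4) give
$$\mathbb P(\Theta_i>t)\le2e^{-u}\sum_nn^\gamma e^{-nd(\lambda,\mu_i)}\le Ct^{-\gamma}.$$

For exponential rewards, $d(p,\lambda)\ge\log(\lambda/p)-1$. Take $y=\lambda/2$ and $n_i=1$. For large $t$, the event in Proposition 6.2 contains $\{Y_{i,1}\le\lambda e^{-1-C_*}t^{-\gamma}\}$, which has probability at least $ct^{-\gamma}$. This proves part 3.

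For Gaussian rewards, the last term in the identity above equals $c\sqrt{d(p,\lambda)}$. On (E.1), $n$ times this term is at least $c\sqrt u-c\sqrt{\gamma\log n}$. The same sum therefore gives $\mathbb P(\Theta_i>t)\le Ce^{-u-c\sqrt u}$. This proves part 4. ∎

### E.2 Proofs of Theorem 6.4 and Corollary 6.5

If the means are distinct or the guard is used, Proposition 6.1 gives $\mathbb E[S]<\infty$. Theorem 6.3 gives the same conclusion when $\gamma\kappa>1$. It also does so for Gaussian rewards when $\gamma\kappa=1$, because $\sum_tt^{-1}e^{-c\sqrt{\log t}}<\infty$. In all these cases Theorem 5.1(2) yields (6.1). In the other cases listed in Theorem 6.4, the lower bounds of Theorem 6.3 are not summable in $t$, so $\mathbb E[\tau_\delta]=\infty$.

For the corollary, parts 1 and 4 follow because $\kappa\ge1$ in every family and $\kappa>1$ in count families. For part 2, take $\mu=(\lambda+\epsilon,\lambda,\dots,\lambda)$, for which $\kappa\to1$ as $\epsilon\downarrow0$. In part 3, $\mathcal U=\{1\}$, so $\gamma\kappa=1$. ∎
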